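# Single-Arc Collapse in the Optimal Disruption of Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum feedback arc set (FAS) is a cheapest set of arcs whose removal destroys all the strongly connected components (SCCs) of a directed network. Here we ask how large an SCC is still standing when just one arc of this set remains to be removed. We consider directed Erdős–Rényi graphs with $N$ vertices and any fixed arc density $\alpha>1$, with the optimum drawn uniformly at random. We prove that the typical answer is of order $N$: the expected number of FAS arcs that alone sustain an SCC of at most $\delta N$ vertices is $O(N/\ln(1/\delta))$. This holds for arbitrary positive costs independent of the graph, and also for vertex removal. We further show that reachability after the arc removal is decided by comparing two heights, apart from $O(N^{15/8})$ vertex pairs on average, and that no bounded number of height levels can do the same. For large $N$ followed by large $\alpha$, we find the law of the jump for every inclusion-minimal FAS: on average, a single arc sustains one third of the network.

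## Introduction

The feedback of a directed network resides in its strongly connected components. Zhao and Zhou [1] formulated their cheapest destruction as the minimum feedback arc set problem and treated it with a spin glass model of vertex heights. They also followed the SCCs during the attack, and saw that their nearly optimal algorithm ends with a sharper drop than a local heuristic does. This observation suggests a question about the exact optimum. If all arcs of an optimal set but one have been removed, how much feedback is left? One might expect a thin remnant, such as a single cycle. We show that in a random network a finite fraction of all vertices is typically still strongly connected.

The question is related to several lines of work. Later studies of the height model [2,3] concern mean-field estimates and algorithms. Under random arc failure the giant SCC vanishes continuously [4], and the largest SCCs have only about $N^{1/3}$ vertices at the threshold [5]. Explosive percolation by competing edges is also continuous [6], and simulations of its directed version give relative single-arc jumps that decay as a power of $N$ [7]. Abrupt collapse has been studied in the dismantling of undirected networks [8–10], where a forest can be fragmented at negligible cost [11]. That mechanism concerns ordinary connectivity, and putting one edge back into a forest closes at most one cycle. We know of no earlier theorem on the last step of an optimal directed attack, or on the reachability relation it leaves behind.

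## Equivalence of the last SCC and an interval of the residual graph

Fix $\alpha>1$ and let $N\ge 2\alpha$. The random graph $D$ has vertex set $V=\{1,\dots,N\}$, and each ordered pair of distinct vertices is an arc independently with probability $p=\alpha/N$. We put $q=p/(1-p)$.

Each ordered pair has a positive cost $w_{ij}$, fixed before $D$ is drawn. Let $\Gamma$ be chosen uniformly among the FASs of minimum total cost, and let $R=D-\Gamma$ be the *residual graph*. Uniform costs give the usual minimum FAS. Costs $2^{-1},2^{-2},\dots$ give the greedy method, which scans the pairs in a fixed order and keeps each arc that closes no cycle. Random costs independent of $D$ are covered by conditioning.

Throughout, $0<\delta\le 1/4$, and $C$ denotes constants that depend only on $\alpha$. "With high probability" refers to $N\to\infty$. An SCC always has at least two vertices.

In an acyclic graph we write $u\preceq v$ if there is a directed path from $u$ to $v$, allowing $u=v$, and $u\prec v$ if also $u\ne v$. Define

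$$
\mathrm{Out}(u)=\{x:u\preceq x\},\qquad \mathrm{In}(v)=\{x:x\preceq v\},\qquad [u,v]=\mathrm{Out}(u)\cap\mathrm{In}(v).
$$

We also put $d_u=|\mathrm{Out}(u)|$ and $\mathrm{In}(Y)=\bigcup_{y\in Y}\mathrm{In}(y)$.

Let $e=(v,u)$ belong to $\Gamma$. Minimality implies $u\prec v$ in $R$. Every cycle of $R+e$ uses $e$, so $R+e$ has exactly one SCC, with vertex set $[u,v]$. Thus

$$
s(e)=|[u,v]|
$$

is the size of the jump when $e$ is removed last.

## From optimality to insertion tolerance

An ordered pair $e$ of distinct vertices of an acyclic graph $G$ is *free* if $e\notin G$ and $G+e$ is acyclic. We call a random acyclic subgraph $R$ of $D$ *tolerant* if

$$
\mathbb P(R=G+e)\ge q\,\mathbb P(R=G)\quad\text{for every acyclic $G$ and every free pair $e$ of $G$.}\tag{1}
$$

A tolerant subgraph may omit vertices, whose sets In and Out are then empty. Condition (1) is the insertion tolerance of percolation theory [12], restricted to insertions that close no cycle. It holds here because a constraint that costs nothing can only shrink the family of optima, an observation familiar from the interpolation method [13].

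**Lemma 1.** *The residual graph $R$ is tolerant, and $\mathbb P(e\in\Gamma\mid R)\le p$ for every ordered pair $e$.*

*Proof.* Write $\mathrm{Opt}$ for the family of optimal FASs of a graph. A possible outcome $(R,\Gamma)=(G,F)$ has probability

$$
\pi(G,F)=\frac{\mathbb P(D=D_0)}{|\mathrm{Opt}(D_0)|},\qquad D_0=G\cup F.
$$

Let $e$ be free for $G$. Then $e\notin F$ by minimality, and $F$ is an FAS of $D_0+e$. The optimal cost is therefore unchanged. No optimum of $D_0+e$ contains $e$, since dropping $e$ would give a cheaper FAS of $D_0$. Hence $F\in\mathrm{Opt}(D_0+e)\subseteq\mathrm{Opt}(D_0)$, and $\pi(G+e,F)\ge q\,\pi(G,F)$. Summing over $F$ gives (1).

Now let $e\in F$. Any FAS of $D_0-e$ together with $e$ is an FAS of $D_0$. So $F-e$ is optimal for $D_0-e$, and adding $e$ injects $\mathrm{Opt}(D_0-e)$ into $\mathrm{Opt}(D_0)$. Thus $\pi(G,F)\le q\,\pi(G,F-e)$. Summing over $F\ni e$ gives $\mathbb P(e\in\Gamma\mid R)\le q/(1+q)=p$. ∎

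Apart from minimality, this lemma is all we use about optimal arc sets. In particular, no assumption on replica symmetry is needed.

## Collapse of the last SCC in directed random graphs

**Theorem 1.** *For every $\alpha>1$, all fixed positive costs, and a uniformly random optimum $\Gamma$,*

$$
\mathbb E\,\bigl|\{e\in\Gamma: s(e)\le\delta N\}\bigr|\le\frac{CN}{\ln(1/\delta)}.\tag{2}
$$

*If the arcs of $\Gamma$ are removed in uniformly random order, then with probability at least $1-C/\ln(1/\delta)-o(1)$ an SCC with more than $\delta N$ vertices survives until the last removal.*

*Both statements also hold for a uniformly random minimum-cost feedback vertex set, with fixed positive vertex costs, where $s$ is the size of the SCC created by restoring one vertex.*

The attack thus removes order $N$ arcs while a giant SCC persists, and one more arc then destroys every cycle.

The proof, in Supplementary Information sections I–III, runs as follows. Suppose that many vertices reach a vertex $v$ through small intervals. We select a large set of them in which few pairs are comparable, although each has a path to $v$ within the set. Almost all arcs inside this set are free, so (1) supplies them at a positive rate. Together with the long paths to $v$, they would create far more cycles than the few forbidden insertions can prevent.

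## Height representation of the residual graph

In [1], heights are auxiliary variables that certify acyclicity. A higher vertex need not reach a lower one. For the optimum, however, a pair of heights per vertex describes almost the whole reachability relation.

List the vertices by increasing $d_u$, breaking ties by label, and let $h_u\in\{1,\dots,N\}$ be the position of $u$. These heights decrease strictly along the arcs of $R$. Put $\bar h_u=N+1-|\mathrm{In}(u)|$. Every vertex of $\mathrm{In}(u)$ has height at least $h_u$, so $h_u\le\bar h_u$.

**Theorem 2.** *For the residual graph of a uniformly random optimal FAS, the rule*

$$
u\preceq v\iff h_u\ge\bar h_v\tag{3}
$$

*fails for at most $2N^{15/8}$ ordered pairs in expectation.*

Reachability is therefore close to an interval order [14,15], in which $u$ carries the interval from $h_u$ to $\bar h_u$. Limits of this kind are known for random orders grown one vertex at a time [16]. Here no ordering is given in advance.

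The heights also predict the jump. For $e=(v,u)$, let $\hat s(e)$ count the vertices $x$ with $\bar h_v\le h_x$ and $\bar h_x\le h_u$. Each failure of (3) affects at most $2N$ triples $(u,x,v)$, so Lemma 1 gives

$$
\mathbb E\sum_{e\in\Gamma}|s(e)-\hat s(e)|\le4\alpha N^{15/8}.
$$

**Theorem 3.** *For the same residual graph and every $\alpha>1$:*

*(a) The expected number of vertices with $1/\delta\le d_u\le\delta N$ is at most $CN/\ln(1/\delta)$.*

*(b) The expected number of pairs with $d_u,d_{u'}\ge2\delta N$ and $|d_u-d_{u'}|\le\delta N$ is at most $CN^2/\ln(1/\delta)+3N^{3/2}/\delta^2$.*

*(c) Every subsequential limit in distribution of the empirical law of $d_u/N$ almost surely gives positive mass to $(0,1]$ and has no atom there.*

A typical vertex thus reaches either a bounded set or a finite fraction of the network, and these fractions form a continuum. If a rule like (3) with at most $H$ levels had only $o(N^2)$ errors, the limits in (c) would be supported on at most $H$ points. Hence no fixed $H$ reproduces the reachability relation. Theorems 2 and 3 are proved in Supplementary Information section IV.

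## Size of the jump at large arc density

At large $\alpha$ we can compute the jump, and we need only that no proper subset of the FAS is an FAS. The output of any algorithm has this property once redundant arcs have been put back one at a time.

**Theorem 4.** *For every $\varepsilon>0$ there is $\alpha_0$ such that, for fixed $\alpha\ge\alpha_0$, with high probability every inclusion-minimal FAS $\Gamma$ of $D$ satisfies*

$$
\sup_{0\le x\le1}\left|\frac{|\{e\in\Gamma:s(e)>xN\}|}{|\Gamma|}-(1-x)^2\right|\le\varepsilon.
$$

*In particular, the average of $s(e)/N$ over $\Gamma$ is within $\varepsilon$ of $1/3$.*

The proof is in Supplementary Information section V.

## Discussion

Just before a randomly ordered optimal attack succeeds, a giant SCC is typically still present, and all its cycles pass through one arc. The presence of a giant SCC therefore gives no assurance that feedback in a network under attack is robust.

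The random graphs in [1] have no opposite arcs. Conditioning $D$ on this event, whose probability is bounded away from zero, gives a randomly oriented binomial graph. Our results hold there too, with the expectation bounds multiplied by a constant depending on $\alpha$.

Three issues remain open. First, at general $\alpha$ we treat a uniformly random optimum, and do not exclude exceptional optima when there are ties. Second, we prove neither convergence of the law of $s(e)/N$ at fixed $\alpha$ nor sharpness of the logarithm in (2). Third, our arguments use independent arcs, so they do not cover regular or configuration-model networks.

## Supplementary Information

### I. Leaf Removal and the Probability of Acyclicity

The following is a counting form of the usual deferred-decision analysis of leaf removal. For empty $T$, precise asymptotics of the probability of acyclicity are known [17].

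**Lemma 2.** *Let $T$ be a fixed directed graph on $n\le N$ vertices. Let $X$ contain each ordered pair of distinct vertices independently with probability $r\le p$. Fix an integer $0\le t\le n$ and mark each vertex independently with probability $(1-r)^{n-t}$. Let $W$ count the vertices $u$ such that $u$ and all vertices reachable from $u$ in $T$ are marked. For every $b\ge0$,*

$$
\mathbb P\bigl(T\cup(X\setminus B)\text{ is acyclic for some }B\text{ with }|B|\le b\bigr)\le e^{2\alpha+\sqrt{8\alpha Nb}}\;\mathbb P(W\ge t).\tag{4}
$$

*Proof.* Suppose that $T\cup X$ is acyclic. List its vertices as $\sigma_1,\dots,\sigma_n$, always taking the least unlisted vertex whose successors have all been listed. Encode $X$ by the sets

$$
O_u=\{i:(u,\sigma_i)\in X\}.
$$

This encoding is injective. Indeed, $\sigma_i$ is the least unlisted $u$ such that $O_u\subseteq\{1,\dots,i-1\}$ and all $T$-successors of $u$ have been listed. So the sets $O_u$ determine $\sigma$, and then $X$.

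Compare with independent random sets $O_u\subseteq\{1,\dots,n\}$, containing each element independently with probability $r$. The probability of $X$ is $(1-r)^{-n}\le e^{2\alpha}$ times that of its code. Call $u$ marked if $O_u\subseteq\{1,\dots,t\}$. For the random sets, these marks have the stated law. In any code, $\sigma_1,\dots,\sigma_t$ are marked and include all their own $T$-successors. Hence

$$
\mathbb P(T\cup X\text{ is acyclic})\le e^{2\alpha}\,\mathbb P(W\ge t).
$$

Every outcome in (4) arises from an acyclic outcome by adding at most $b$ pairs to $X$. With $\lambda=2\alpha N\ge n^2r/(1-r)$, this multiplies the bound by at most $\sum_{j\le b}\lambda^j/j!$. The sum is at most $(e\lambda/b)^b$ for $0<b\le\lambda$, and always at most $e^\lambda$. Since $1+\ln x\le2\sqrt x$, it is at most $e^{2\sqrt{\lambda b}}$ in all cases. ∎

Take $T$ empty, $n=N$, $r=p$ and $t=N-\lceil aN\rceil$, where $a>0$ satisfies $e^{-\alpha a}<1-a$. Such an $a$ exists because $\alpha>1$. Then $W$ is binomial with mean at most $e^{-\alpha a}N$, so $\mathbb P(W\ge t)$ is exponentially small. By (4), there is $c_0=c_0(\alpha)>0$ such that

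$$
\text{with high probability every FAS of $D$ has at least $c_0N$ arcs.}\tag{5}
$$

### II. Basins of a Tolerant Graph

Fix a nonempty set $Y\subseteq V$ of *roots*. A *basin* is a rule assigning to each acyclic graph $G$ a set $S=S(G)\subseteq\mathrm{In}(Y)$ with two properties:

- **(B1)** If $u\in S$, $u\preceq x$ and $x\in\mathrm{In}(Y)$, then $x\in S$.
- **(B2)** $S(G+e)=S(G)$ for every free pair $e$ with both ends in $S(G)$.

By (B1), paths between vertices of $S$ stay in $S$, and every vertex of $S\setminus Y$ has a successor in $S$. We will verify (B2) using the following fact:

$$
\text{adding }(x,y)\text{ changes }\mathrm{In}(U)\text{ only if }y\in\mathrm{In}(U)\text{ and }x\notin\mathrm{In}(U).\tag{6}
$$

Let $c(S)$ count the pairs $u\prec x$ in $S$. The central lemma says that a large basin has many such pairs on average.

**Lemma 3.** *Let $R$ be tolerant. For any finite family of basins $S_j=S_j(R)$, each with at most $\sqrt\delta N$ roots,*

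$$
\mathbb E\max_j|S_j|\le\frac{CN}{\ln(1/\delta)}+\frac1{\sqrt\delta N}\sum_j\mathbb E\,c(S_j).\tag{7}
$$

*Proof.* **(1) Parameters.** For $0<\theta\le1$ put

$$
\ell=\lceil13/\theta\rceil,\qquad L=8(2\alpha)^{2\ell+1}/\theta^2,\qquad K=(192\alpha\ell L/\theta)^2.
$$

There is $C_0=C_0(\alpha)$ with $K\le e^{C_0/\theta}$ for all such $\theta$. Choose $\theta=2C_0/\ln(1/\delta)$. If this exceeds 1, then (7) is trivial. Otherwise $K\le\delta^{-1/2}$, so each root set satisfies $N\ge K|Y|\ge K$.

Call a vertex *crowded* if more than $L$ vertices lie within distance $2\ell$ of it in $D$, ignoring directions. The expected size of this ball is at most $\sum_{i\le2\ell}(2\alpha)^i\le(2\alpha)^{2\ell+1}$. Let $\mathcal G$ be the event that at most $\theta N/8$ vertices are crowded. Two applications of Markov's inequality give $\mathbb P(\mathcal G)\ge1-\theta$.

**(2) A forest of long paths.** Consider one basin $S$, and write $n=|S|$. Given $R$, let each vertex of $S\setminus Y$ independently choose a uniform outgoing arc of $R$ into $S$. The chosen arcs form a forest $T$ directed towards the roots.

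Call $(S,T)$ *good* if $n\ge\theta N$ and there is $S_0\subseteq S$ such that:

- $|S_0|\ge3n/4$;
- each $u\in S_0$ starts a path $P_u$ of $T$ with $\ell$ vertices;
- no vertex lies on more than $L$ of these paths.

On $\mathcal G$, the condition $n\ge\theta N$ implies that $(S,T)$ is good. To see this, discard the crowded vertices. Among the others, at most $L$ can reach any given vertex in fewer than $\ell$ steps, because they lie within distance $2\ell$ of one another. In particular, at most $L|Y|\le\theta N/8$ have a path to their root with fewer than $\ell$ vertices. Discard those as well, and let $S_0$ be the remainder.

**(3) Tolerance given the forest.** Condition on a good value of $(S,T)$, but not on $\mathcal G$. Let $\nu$ be the conditional law of the induced graph $R[S]$.

A free pair of $R[S]$ is free in $R$ by (B1), and adding it preserves $S$ by (B2). Given $R$, the probability of choosing $T$ is $\prod_{u\in S\setminus Y}1/k_u$, where $k_u\ge1$ is the out-degree of $u$ inside $S$. One new arc reduces this product by a factor of at most 2. Summing (1) over the rest of $R$ gives

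$$
\nu(G+e)\ge\tfrac q2\,\nu(G)\qquad\text{for every free pair $e$ of $G$.}\tag{8}
$$

**(4) Comparison with independent arcs.** We use a heat-bath coupling, in the manner of Holley [18]. Start with a graph of law $\nu$, and visit all ordered pairs of distinct vertices of $S$ once, in a fixed order. At $e$, draw an independent uniform variable $U_e\in[0,1]$. Make $e$ present exactly when $U_e$ is at most its conditional probability under $\nu$, given the current state of all other pairs. The law remains $\nu$ after every step, so the graph is always acyclic and contains $T$.

Put $r=p/2$ and $X=\{e:U_e\le r\}$. Let $B$ consist of those $(x,y)\in X$ for which $y\prec x$ at the time of the visit. By (8), a pair that closes no cycle has conditional probability at least $q/(2+q)\ge r$. The final graph therefore contains $T\cup(X\setminus B)$, which must be acyclic.

Write $\mathbb E_\nu\,c(S)=\rho N^2$. Each $U_e$ is independent of the graph just before its visit, and that graph has law $\nu$. Hence $\mathbb E|B|=r\rho N^2$, and

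$$
\mathbb P(|B|\le\alpha\rho N)\ge\tfrac12.\tag{9}
$$

**(5) The comparison forces many comparable pairs.** Apply Lemma 2 with $t=\lceil n/2\rceil$, so that $n-t\ge n/3$. Let $W_0$ count the $u\in S_0$ whose path $P_u$ is entirely marked. Then $W\ge t$ implies $W_0\ge n/4$, whereas

$$
\mathbb EW_0\le ne^{-r\ell n/3}\le ne^{-13/6}<n/8.
$$

Changing the mark of $x$ changes $W_0$ by at most the number $a_x$ of paths through $x$. We have $a_x\le L$ and $\sum_xa_x\le\ell n$. The bounded differences inequality [19] states that $\mathbb P(W_0-\mathbb EW_0\ge a)\le\exp(-2a^2/\sum_xa_x^2)$. It gives

$$
\mathbb P(W\ge t)\le e^{-n/(32\ell L)}.
$$

Combining this with (4) and (9),

$$
\tfrac12\le\exp\Bigl(2\alpha+3\alpha N\sqrt\rho-\frac{\theta N}{32\ell L}\Bigr).
$$

Since $N\ge K$, we have $2\alpha+\ln2\le\theta N/(64\ell L)$. It follows that $\rho\ge1/K$.

This holds for every good $(S,T)$. By step (2),

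$$
\mathbb P(|S|\ge\theta N,\ \mathcal G)\le\mathbb P\bigl((S,T)\text{ is good}\bigr)\le K\,\mathbb E\,c(S)/N^2.
$$

A union bound over the basins yields $\mathbb E\max_j|S_j|\le2\theta N+(K/N)\sum_j\mathbb E\,c(S_j)$, which proves (7). ∎

In the applications we may assume $\delta N\ge1$, as the claims are otherwise trivial. We use a random set $Z$ of *landmarks*, similar to the ghost field of percolation theory [20]. Each vertex belongs to $Z$ with probability

$$
\gamma=1/(6\delta N),
$$

independently of everything else. A set of at most $3\delta N$ vertices avoids $Z$ with probability at least $1/2$. A set of at least $\delta N$ vertices meets $Z$ with probability at least $1-e^{-1/6}>1/7$.

We apply (7) for fixed landmarks and roots, and then average. In each case we will show that $\sum_j\mathbb E\,c(S_j)\le N/\gamma$. The last term of (7) is then at most $6\sqrt\delta N$, so

$$
\mathbb E\max_j|S_j|\le CN/\ln(1/\delta).\tag{10}
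$$

### III. Proof of Theorem 1

#### A. Small intervals are rare

Let $R$ be any tolerant subgraph. Fix $v$, put $Z'=Z\setminus\{v\}$, and define

$$
S=\{u\preceq v:[u,v]\cap Z'=\emptyset\}=\mathrm{In}(v)\setminus\mathrm{In}\bigl(Z'\cap\mathrm{In}(v)\bigr).
$$

This is a basin with root $v$. Property (B1) holds because $[x,v]\subseteq[u,v]$ when $u\preceq x$. By (6), an insertion inside $S$ changes neither of the two sets on the right, which gives (B2).

For $u\preceq v$ put $m_u=|[u,v]|-1$. Given $R$, we have $u\in S$ with probability $(1-\gamma)^{m_u}$. Therefore

$$
\mathbb E[c(S)\mid R]\le\sum_{u\preceq v}m_u(1-\gamma)^{m_u}\le N/\gamma,
$$

and (10) applies. Every $u$ with $1\le|[u,v]|\le\delta N$ lies in $S$ with conditional probability at least $1/2$. Summing over $v$ gives

$$
\mathbb E\,\bigl|\{(u,v):1\le|[u,v]|\le\delta N\}\bigr|\le\frac{CN^2}{\ln(1/\delta)}.\tag{11}
$$

#### B. Removal of arcs

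An arc $(v,u)\in\Gamma$ with $s\le\delta N$ reverses a pair counted in (11). By Lemma 1, each such reversed pair belongs to $\Gamma$ with conditional probability at most $\alpha/N$. This proves (2).

In a random removal order, the last arc is uniform in $\Gamma$. The probability statement follows from (2) and (5).

#### C. Removal of vertices

Let $\Lambda$ be a uniformly random optimal feedback vertex set, and let $R=D-\Lambda$. If $e$ is free for $R$, then $\Lambda$ remains optimal in $D+e$, and every optimum of $D+e$ is an optimum of $D$. As in Lemma 1, $R$ is tolerant.

Let $R_i$ be the corresponding residual graph of $D-i$. It is a tolerant subgraph of $D$, independent of the arcs at $i$. If some optimum of $D$ contains $i$, then adding $i$ maps the optima of $D-i$ bijectively onto the optima of $D$ that contain $i$. Thus, for every $G$,

$$
\mathbb P(i\in\Lambda,\ R=G\mid D)\le\mathbb P(R_i=G\mid D).
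$$

If $i\in\Lambda$, minimality gives arcs $(i,u)$ and $(v,i)$ with $u\preceq v$ in $R$. The restored SCC contains $[u,v]$. Applying (11) to $R_i$ gives

$$
\mathbb P\bigl(i\in\Lambda,\ s(i)\le\delta N\bigr)\le p^2\,\frac{CN^2}{\ln(1/\delta)}.
$$

Summing over $i$ proves the analogue of (2).

Finally, the arcs leaving vertices of $\Lambda$ form an FAS. The sum of the squared out-degrees of $D$ is at most $CN$ with high probability. By (5) and the Cauchy–Schwarz inequality, $|\Lambda|\ge c_0^2N/C$ with high probability. The statement on random removal follows. ∎

### IV. Proofs of Theorems 2 and 3

#### A. Pivotal arcs

An arc is *pivotal* for $(u,v)$ if $u\prec v$ and every path from $u$ to $v$ uses it. We claim that for any fixed pair the expected number of pivotal arcs is at most $3/\sqrt p$.

On the event $u\prec v$, let $P=(x_0,\dots,x_m)$ be the lexicographically first longest path from $u$ to $v$. A *chord* is a pair $(x_a,x_b)$ with $b\ge a+2$. Adding a chord preserves acyclicity. It also preserves $P$, since any path using the chord can be lengthened by substituting the corresponding segment of $P$.

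For a set $J$ of chords, apply (1) to the insertion of each subset of $J$. This gives

$$
\mathbb P(R\cap J=\emptyset\mid P)\le(1+q)^{-|J|}=(1-p)^{|J|}.
$$

The $i$th arc of $P$ can be pivotal only if all $i(m+1-i)-1$ chords passing over it are absent. Since $i(m+1-i)\ge\min(i,m+1-i)^2$, the expected number of pivotal arcs is at most

$$
2\sum_{j\ge1}e^{-p(j^2-1)}\le e^p\sqrt{\pi/p}\le3/\sqrt p.
$$

#### B. The height rule

We now trade a missing connection for a pivotal arc, in the spirit of uniqueness proofs in percolation [21]. Put

$$
\Delta(u,y)=|\mathrm{Out}(u)\setminus\mathrm{Out}(y)|,\qquad Q=\sum_{u,y}\Delta(u,y)\Delta(y,u).
$$

Thus $Q$ counts the quadruples with $u\preceq x$, $y\preceq v$, $u\not\preceq v$ and $y\not\preceq x$. For such a quadruple, $(x,y)$ is free, and after its insertion it is pivotal for $(u,v)$. By (1) and section A,

$$
\mathbb EQ\le\frac{3N^2}{q\sqrt p}\le3N^{7/2}.\tag{12}
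$$

For each $v$, the predicted set $\{u:h_u\ge\bar h_v\}$ has the same size as $\mathrm{In}(v)$. Let $n_v$ be the number of vertices of $\mathrm{In}(v)$ that it misses. It then contains $n_v$ wrong vertices, and (3) has $2\sum_vn_v$ failures.

A missed vertex $u$ and a wrong vertex $y$ satisfy $h_u<h_y$ and $v\in\mathrm{Out}(u)\setminus\mathrm{Out}(y)$. Moreover, $h_u<h_y$ implies $\Delta(u,y)\le\Delta(y,u)$. By the Cauchy–Schwarz inequality,

$$
\sum_vn_v^2\le\sum_{h_u<h_y}\Delta(u,y)\le\Bigl(\frac{N^2}2\cdot\frac Q2\Bigr)^{1/2}.
$$

A second application gives $2\sum_vn_v\le\sqrt2\,NQ^{1/4}$. Jensen's inequality and (12) prove Theorem 2. ∎

#### C. The continuum of levels

*Proof of Theorem 3(a).* Choose an independent uniform set $Y$ of $\lceil\delta N\rceil\le\sqrt\delta N$ roots. The rule $S=\mathrm{In}(Y)\setminus\mathrm{In}(Z)$ satisfies (B1), and it satisfies (B2) by (6). Also

$$
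\mathbb E[c(S)\mid R]\le\sum_ud_u(1-\gamma)^{d_u}\le N/\gamma.
$$

A vertex with $1/\delta\le d_u\le\delta N$ belongs to $S$ with conditional probability at least $(1-e^{-1})/2$. Now apply (10).

*Proof of (b).* Order the vertices by increasing $|\mathrm{In}(\cdot)|$, breaking ties by label. If $u\prec x$, then $u$ is earlier than $x$. For $z\in Z$ define

$$
S_z=\mathrm{In}(z)\setminus\mathrm{In}\bigl(\{z'\in Z:z'\text{ is earlier than }z\}\bigr).
$$

These sets are disjoint, and $u\in S_z$ means that $z$ is the first landmark in $\mathrm{Out}(u)$. Each satisfies (B1) with root $z$. By (6), an insertion inside $S_z$ preserves $\mathrm{In}(z)$ and $\mathrm{In}(z')$ for every earlier landmark $z'$. The corresponding sets of later landmarks can only grow, so those landmarks remain later. Hence (B2) holds.

List $\mathrm{Out}(u)$ in this order as $x_0=u,x_1,\dots$. If $u$ and $x_j$ lie in the same basin, then none of $x_0,\dots,x_{j-1}$ is a landmark. Thus

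$$
\mathbb E\sum_{z\in Z}c(S_z)\le N\sum_{j\ge1}(1-\gamma)^j\le N/\gamma.
$$

Since $\sum_z|S_z|^2\le N\max_z|S_z|$, (10) shows that at most $CN^2/\ln(1/\delta)$ pairs share a basin in expectation.

Consider a pair counted in (b), and suppose that $\min(\Delta(u,u'),\Delta(u',u))\le\delta N$. Then $\mathrm{Out}(u)$ and $\mathrm{Out}(u')$ differ in at most $3\delta N$ vertices and share at least $\delta N$. With conditional probability at least $1/14$ they contain the same nonempty set of landmarks, and then $u$ and $u'$ share a basin. The remaining pairs number at most $Q/(\delta N)^2$. Together with (12), this proves (b).

*Proof of (c).* Let the random measure $\mu$ be a subsequential limit. Apply (b) to the open set $\{(x,x'):x,x'>2\delta,\ |x-x'|<\delta\}$. Lower semicontinuity gives

$$
\mathbb E\sum_{x>2\delta}\mu(\{x\})^2\le C/\ln(1/\delta).
$$

Letting $\delta\to0$ excludes atoms in $(0,1]$.

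Every arc of $\Gamma$ reverses a comparable pair, so Lemma 1 gives $\mathbb E[\,|\Gamma|\mid R\,]\le p\sum_ud_u$. By (5) and Markov's inequality, for every $a>0$,

$$
\mathbb P\Bigl(\sum_ud_u\le aN^2\Bigr)\le\alpha a/c_0+o(1).
$$

Hence $\mu$ has positive mean almost surely. ∎

### V. Proof of Theorem 4

Fix a large integer $k$, put $\eta=e^{-k^2}/2$ and $\zeta=\eta^2/2$, and let $\alpha\ge6/\zeta^2$. In this section $N$ is large and the constants in $O(\cdot)$ are absolute.

For each acyclic graph $G$ on $V$, fix an order in which its arcs point forward. Cut this order into consecutive blocks $V_1,\dots,V_k$ whose sizes differ by at most one. Call $u\in V_i$ *out-poor* if $i<k$ and $|\mathrm{Out}(u)\cap V_{i+1}|<\eta N$. Call it *in-poor* if $i>1$ and $|\mathrm{In}(u)\cap V_{i-1}|<\eta N$. A vertex that is neither is *rich*.

Let $J(G)$ consist of the pairs $(v,u)$ in consecutive blocks such that $u\prec v$ and either $u$ is out-poor or $v$ is in-poor. This set is disjoint from $G$ and has at most $e^{-k^2}N^2$ elements.

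With high probability, $D$ has the following two properties.

**(P1)** For all $U,U'\subseteq V$, the number of arcs from $U$ to $U'$ differs from its mean by at most $\zeta\alpha N$.

By Chernoff's inequality, this fails with probability at most $2\cdot4^Ne^{-\zeta^2\alpha N/3}=o(1)$.

**(P2)** Every acyclic spanning subgraph $G\subseteq D$ satisfies $|D\cap J(G)|\le3\alpha N/k^2$.

For fixed $G$, the count $|D\cap J(G)|$ is independent of the event $G\subseteq D$, and $\mathbb E\,e^{k^2|D\cap J(G)|}\le e^{\alpha N}$. Also $\sum_G\mathbb P(G\subseteq D)\le(1+p)^{N^2}\le e^{\alpha N}$. By Markov's inequality, (P2) fails with probability at most $e^{-\alpha N}$.

Assume both properties. Let $\Gamma$ be any inclusion-minimal FAS, and use the blocks of $R=D-\Gamma$. Every arc of $\Gamma$ reverses a comparable pair. So $R$ consists exactly of the forward arcs of $D$, and $\Gamma$ of the backward arcs.

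In particular, all arcs from $V_{i+1}$ to out-poor vertices of $V_i$ belong to $J(R)$. If there are $m$ out-poor vertices, (P1) and (P2) give

$$
p\,m\lfloor N/k\rfloor-k\zeta\alpha N\le3\alpha N/k^2.
$$

Thus $m=O(N/k)$. The same argument applies to in-poor vertices.

Suppose that $u\in V_i$ and $v\in V_j$ are rich and $j\ge i+3$. By (P1), there is an arc from $\mathrm{Out}(u)\cap V_{i+1}$ to $\mathrm{In}(v)\cap V_{j-1}$. It points forward, so $u\prec v$.

Now take $e=(v,u)\in\Gamma$ with rich ends $u\in V_i$ and $v\in V_j$. The interval $[u,v]$ lies in $V_i\cup\dots\cup V_j$ and contains every rich vertex of the blocks $V_l$ with $i+3\le l\le j-3$. Therefore

$$
s(e)/N=(j-i)/k+O(1/k).
$$

By (P1), only $O(\alpha N/k)$ arcs lie within a block or have an end that is not rich. For each $i<j$, there are $\alpha N(k^{-2}+O(\zeta))$ arcs from $V_j$ to $V_i$. Summing over block pairs gives, uniformly in $x\in[0,1]$,

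$$
|\{e\in\Gamma:s(e)>xN\}|=\alpha N\Bigl(\tfrac12(1-x)^2+O(1/k)\Bigr).
$$

The case $x=0$ gives $|\Gamma|$. Dividing and taking $k$ large proves the uniform estimate, and integrating over $x$ gives the mean. ∎
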